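\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oP}{o_{\P}}
\newcommand{\OP}{O_{\P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\let\eps\varepsilon
\allowdisplaybreaks

\begin{document}

\title[Exact rate in the CLT for the target hitting time]
{Exact rate and tail asymptotics in the Central Limit Theorem for the average target hitting time on an Erd\H{o}s--R\'enyi graph}
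\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H_j$ be the expected time that a stationary simple random walk on the giant component of $\mathcal G(n,p)$ needs to reach a fixed vertex $j$, with $H_j=\infty$ if $j$ is not in that component. L\"owe and Terveer proved a Central Limit Theorem (CLT) for $H_j$ when $np$ exceeds a power of $\log n$ and $p$ stays away from $1$. We show that this CLT holds if and only if $np(1-p)\to\infty$. Under this condition alone we prove a Cram\'er-type moderate deviation theorem and a one-term Edgeworth expansion. The Kolmogorov distance to the normal law equals $(\kappa(p)+o(1))/\sqrt{np(1-p)}$ with an explicit $\kappa(p)>0$. These results come from approximating the law of $H_j$ by an explicit binomial mixture of normal laws. If in addition $p\to p_0<1$, the mixture gives both tails of $H_j$ at every level $an$, $a>p_0$, up to a factor $1+o(1)$.
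\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $G=(V,E)$ be an Erd\H{o}s--R\'enyi graph $\mathcal G(n,p)$ on $V=\{1,\dots,n\}$, so that the edge indicators $a_{xy}$ are independent with mean $p=p_n\in(0,1)$. We abbreviate
\[
q:=1-p,\qquad N:=n-1,\qquad d:=Np,\qquad \sigma:=\sqrt{npq}.
\]
Our standing assumption is
\begin{equation}\label{eq:ass}
npq\to\infty .
\end{equation}
It admits graphs far below the connectivity threshold as well as nearly complete graphs.

Call a component of a graph \emph{giant} if it contains more than half of the vertices, and fix $j\in V$. Suppose that $j$ lies in a giant component $\cC$ with $m$ edges. Simple random walk on $\cC$ has invariant distribution $\pi_i=d_i/(2m)$, where $d_i$ is the degree of $i$. If $H_{ij}$ denotes the expected number of steps from $i$ to $j$, with $H_{jj}=0$, the \emph{average target hitting time} is
\begin{equation}\label{eq:def}
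H_j:=\sum_{i\in\cC}\pi_iH_{ij}.
\end{equation}
If $j$ does not lie in a giant component, we put $H_j:=\infty$. For connected graphs this is the usual definition. We study the law, with respect to the random graph, of $H_j$ and of
\[
W_n:=\sqrt{\frac{p}{nq}}\,(H_j-n).
\]

The Law of Large Numbers $H_j=n(1+o(1))$ was predicted in \cite{SRB}. It was proved in \cite{LT14} for $np$ larger than a power of $\log n$ and extended to the connectivity threshold in \cite{Syl}; see also \cite{LRH}. L\"owe and Terveer \cite{LT25} proved that $W_n$ is asymptotically standard normal if $p$ is bounded away from $1$ and $np$ grows faster than a suitable power of $\log n$. Later work has focused on formulas for the individual $H_{ij}$. Ottolini and Steinerberger \cite{OS} determined them up to $o(1)$ for fixed $p$ and deduced the CLT for a fixed starting vertex. Ottolini \cite{Ott} allowed $p$ to vanish slowly. Granet, Joos and Schrodt \cite{GJS} obtained a formula with error $o(1)$ for $np\ge n^{\eps}$ and $nq=\Omega(\log^4n)$. These formulas hold with probability tending to one and concern connected graphs. We are not aware of earlier results on the rate of convergence in the CLT or on precise tail asymptotics for $H_j$.

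This note determines the range of validity of the CLT, its exact rate and the behaviour of the tails. To state the results, put
\begin{equation}\label{eq:par}
\mu:=d+q+\frac2d,\qquad s_k^2:=2pq+\frac1{kd},\qquad s^2:=2pq+\frac1{d^2},\qquad u(t):=\frac{N\mu}{t+1}
\end{equation}
for $k\ge1$ and $t\ge0$, and $u(t):=0$ for $t<0$. Let $Z$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. With the sawtooth function $\psi(v):=\frac12-v+\lfloor v\rfloor$, define
\[
\Psi_\tau(v):=\E\,\psi(v+\tau Z)\quad(\tau\ge0),\qquad
Q_p(x):=\frac{(5-4p)x^2+7-20p}{6},
\]
and
\[
\kappa(p):=\max_{x\in\R}\varphi(x)\Bigl(|Q_p(x)|+\bigl\|\Psi_{\sqrt{2pq}}\bigr\|_\infty\Bigr).
\]
The function $\kappa$ is continuous and positive on $[0,1]$, with $\kappa(0)=\frac53\varphi(0)$ and $\kappa(1)=\frac83\varphi(0)$. Here is the main result.

\begin{thm}\label{thm:main}
The variables $W_n$ converge in distribution to $\mathcal N(0,1)$ if and only if \eqref{eq:ass} holds. In that case, uniformly in $x\in\R$,
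\begin{equation}\label{eq:edgeworth}
\P(W_n\le x)=\Phi(x)-\frac{\varphi(x)}{\sigma}\Bigl[Q_p(x)+\Psi_s\bigl(u(n+x\sqrt{nq/p}\,)\bigr)\Bigr]+o\Bigl(\frac1\sigma\Bigr),
\end{equation}
and
\begin{equation}\label{eq:rate}
\sup_{x\in\R}\bigl|\P(W_n\le x)-\Phi(x)\bigr|=\frac{\kappa(p)+o(1)}{\sqrt{npq}}.
\end{equation}
\end{thm}

The periodic term appears because every value $k$ of the degree $d_j$ contributes a Gaussian peak to the law of $H_j$. Let $b_k:=\binom Nkp^kq^{N-k}$ and
\[
F_n(t):=\sum_{k=1}^Nb_k\,\Phi\Bigl(\frac{k(t+1)/N-\mu}{s_k}\Bigr).
\]
This mixture approximates the law of $H_j$ with an error that is negligible compared with the mass of a single peak, even where that mass is exponentially small in $\sigma^2$.

\begin{thm}\label{thm:mixture}
Assume \eqref{eq:ass} and fix $K\ge2$. Let $\cT_K$ be the set of all $t\ge0$ for which $u(t)/(Np)$ and $(N-u(t))/(Nq)$ both lie in $[1/K,K]$. Then, uniformly in $t\in\cT_K$,
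\[
\P(H_j\le t)=F_n(t)+o\bigl(b_{\lfloor u(t)\rfloor}\bigr).
\]
Moreover, $\P(H_j\le t)/F_n(t)$ and $\P(H_j>t)/(1-F_n(t))$ tend to $1$ uniformly in $t\in\cT_K$.
\end{thm}

The term $2pq$ in $s_k^2$ comes from the total number of edges, and the term $1/(kd)$ from the degrees of the neighbours of $j$. The second one dominates when $np=o(n^{1/3})$. For the tails we obtain the following, where $I_p(a):=a\log\frac ap+(1-a)\log\frac{1-a}q$.

\begin{cor}\label{cor:tails}
Assume \eqref{eq:ass}.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Let $x=x_n=o(\sigma)$ and $z:=\sgn(x)\bigl(2nI_p\bigl(\frac{p}{1+qx/\sigma}\bigr)\bigr)^{1/2}$. Then
\[
\frac{\P(W_n>x)}{1-\Phi(z)}\to1\qquad\text{and}\qquad\frac{\P(W_n\le x)}{\Phi(z)}\to1 .
\]
For $0\le x=O(\sigma^{1/3})$ this gives
\[
\frac{\P(W_n>x)}{1-\Phi(x)}=e^{\frac{(5-4p)x^3}{6\sigma}+o(1)},\qquad
\frac{\P(W_n\le -x)}{\Phi(-x)}=e^{-\frac{(5-4p)x^3}{6\sigma}+o(1)}.
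\]
Thus the tails are asymptotically normal for $x=o((npq)^{1/6})$, and this range is sharp.
\item Let $p\to p_0\in[0,1)$ and fix $a>p_0$. Then $an\in\cT_K$ for some $K$ and all large $n$. The probabilities $\P(H_j>an)$ for $a>1$ and $\P(H_j\le an)$ for $a<1$ are of exact order $\sigma^{-1}e^{-nI_p(p/a)}$.
\end{enumerate}
\end{cor}

The proofs are organized as follows. Section \ref{sec:decomp} derives two exact representations of $H_j$ from electrical network theory. In Section \ref{sec:conc} the first one shows that $d_jH_j$ is very strongly concentrated given $d_j$. There we use two known ideas: only connected level sets of a voltage need to expand, as in Benjamini and Kozma \cite{BK}, and connected sets in $\mathcal G(n,p)$ can be controlled by counting trees, as in Fountoulakis and Reed \cite{FR}. In Section \ref{sec:cond} the second representation gives a CLT conditionally on $d_j$. It is a finite-graph counterpart of the familiar recursion for conductances on a tree. Tree recursions for hitting times appear in the physics literature \cite{MS}, as do degree-related peaks in the law of the resistance \cite{ACE}. Sections \ref{sec:mixture} and \ref{sec:final} combine these results. The Appendix contains two general lemmas and the classical facts on the binomial law that we need.

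Unless stated otherwise, \eqref{eq:ass} is in force and $n$ is large. The letters $c,C$ denote positive constants that may change from line to line and may depend on fixed parameters such as $K$ and $\beta$. We write $\oP$ and $\OP$ for orders in probability, $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm.

\section{Electrical decomposition of the hitting times}\label{sec:decomp}

On a finite connected graph, let $L$ be the Laplacian, $Lf(x)=\sum_ya_{xy}(f(x)-f(y))$, and let $L^+$ be its pseudoinverse. Put
\[
\cE(f_1,f_2):=\langle f_1,Lf_2\rangle=\sum_{\{x,y\}}a_{xy}(f_1(x)-f_1(y))(f_2(x)-f_2(y))
\]
and $\cE(f):=\cE(f,f)$. For a vector $\nu$ with sum zero, the Dirichlet and Thomson principles (see \cite[Chapter 2]{LP} and \cite[Chapter 3]{AF}) state that
\begin{equation}\label{eq:thomson}
\cR(\nu):=\langle\nu,L^+\nu\rangle=\sup_{f}\frac{\langle\nu,f\rangle^2}{\cE(f)}=\min_\theta\sum_{\text{edges }e}\theta(e)^2 .
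\end{equation}
Here $f$ runs over the non-constant functions and $\theta$ over the flows with divergence $\nu$.

Let $S$ be the set of neighbours of $j$ and $k:=|S|=d_j$. If $j$ lies in a giant component $\cC$, then $h(x):=H_{xj}$ satisfies $h(j)=0$ and $Lh=2m(\pi-\delta_j)$ on $\cC$. Evaluating this equation at $j$, and pairing it with $h$, gives the standard identities
\begin{equation}\label{eq:basic}
\bar h:=\frac1k\sum_{x\in S}h(x)=\frac{2m}k-1,\qquad \cE(h)=2mH_j,\qquad H_j=2m\,\cR(\delta_j-\pi).
\end{equation}

Let $G'=(V',E')$ be $G$ with the vertex $j$ removed. Primed symbols refer to $G'$. In particular, $d'_x$ is the degree in $G'$, and for $f$ defined on a union of components of $G'$ the form $\cE'(f)$ is a sum over the edges of these components. Let $\cC'$ be the giant component of $G'$, with $m'$ edges, invariant distribution $\pi'$ and Laplacian $L'$. If there is none, put $\cC'=\emptyset$ and $m'=0$. Define a positive semidefinite matrix on $V'$ by
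\[
g(x,y):=\langle\delta_x-\pi',(L')^+(\delta_y-\pi')\rangle\qquad(x,y\in\cC'),
\]
and $g(x,y):=0$ otherwise. Note that $\sum_yg(x,y)d'_y=0$ for every $x$. With $g_S$ the principal submatrix on $S$, let
\[
\Gamma:=\langle\one,(\mathrm{Id}+g_S)^{-1}\one\rangle .
\]

\begin{prop}\label{prop:repr}
If $j$ lies in a giant component, then
\begin{equation}\label{eq:repr1}
H_j=\frac{2m}k-2+\frac k{2m}+\frac{\cD}{2m},\qquad\text{where }\ \cD:=\sum_{x\in S}(h(x)-\bar h)^2+\cE'(h).
\end{equation}
If $\emptyset\ne S\subset\cC'$, then $\cC=\cC'\cup\{j\}$, $m=m'+k$ and
\begin{equation}\label{eq:repr2}
H_j=\frac{2m'}{\Gamma}-\frac{2m'}{m}\Bigl(\frac k\Gamma-1\Bigr)+\frac k{2m}.
\end{equation}
\end{prop}

\begin{proof}
Separating the edges at $j$ gives $\cE(h)=k\bar h^2+\cD$. Together with \eqref{eq:basic} this is \eqref{eq:repr1}.

For \eqref{eq:repr2} put $\alpha:=m'/m$. A flow with divergence $\delta_j-\pi$ sends the total amount $1-\frac k{2m}=\frac k{2m}+\alpha$ out of $j$. We may therefore write its value on the edge from $j$ to $x\in S$ as $\frac1{2m}+\alpha\eta_x$, where $\eta$ is supported on $S$ and has sum $1$. The remaining constraint is that the flow on $\cC'$ has divergence $\alpha(\eta-\pi')$. The least energy of such a flow on $\cC'$ is $\alpha^2\langle\eta,g\eta\rangle$. Hence
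\[
\cR(\delta_j-\pi)=\frac k{4m^2}+\frac\alpha m+\alpha^2\min_\eta\langle\eta,(\mathrm{Id}+g_S)\eta\rangle
=\frac k{4m^2}+\frac\alpha m+\frac{\alpha^2}{\Gamma}.
\]
Multiply by $2m$ and use $2m\alpha^2=2m'-2k\alpha$.
\end{proof}

From now on $\P_k:=\P(\,\cdot\mid d_j=k)$. Under $\P_k$, the graph $G'$ is a $\mathcal G(N,p)$ and $S$ is an independent uniform $k$-subset of $V'$.

\section{Concentration given the degree of the target}\label{sec:conc}

We first bound the energy $\cD$ in \eqref{eq:repr1}. The exceptional event has to be less likely than any value of $d_j$ that matters in Theorem \ref{thm:mixture}, so we cannot exclude vertices of small degree.

\begin{prop}\label{prop:conc}
Fix $K\ge2$ and $\beta\ge1$. There is a constant $C$ such that the following holds for all large $n$ and $1\le k\le N$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item With $\P_k$-probability at least $1-e^{-\beta d}$, we have $kH_j\ge2|E'|-CN$.
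\item If $d/K\le k\le Kd$, then with $\P_k$-probability at least $1-e^{-\beta d}$ the vertex $j$ lies in a giant component and
\[
\bigl|kH_j-2|E'|\bigr|\le CN,\qquad\Bigl|\frac{kH_j}{2m}-1\Bigr|\le\frac Cd .
\]
\end{enumerate}
\end{prop}

The probabilistic part of the proof is contained in a lemma. For $T\subset V'$, let $e(T)$ be the number of edges inside $T$. Let $\partial(T)$ and $\partial'(T)$ be the numbers of edges from $T$ to $V\setminus T$ and to $V'\setminus T$. Call $T$ \emph{expanding} if
\[
\partial'(T)\ge d|T|/4\qquad\text{and}\qquad e(T)\le2d|T|,
\]
and \emph{anchored} if $T\cup\{j\}$ induces a connected subgraph of $G$. Put
\[
\ell_1:=\lceil20(\beta+1)\rceil,\qquad\ell_0:=\ell_1+\lceil20(\log N)/d\rceil,\qquad B:=4\beta+8 .
\]

\begin{lem}\label{lem:exp}
Each of the following statements fails with $\P_k$-probability at most $\frac14e^{-\beta d}$, where in \textup{(ii)} we assume $k\le Kd$.
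\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Every connected $T\subset V'$ with $\ell_0\le|T|\le N/2$ is expanding.
\item Every anchored $T\subset V'$ with $\ell_1\le|T|\le N/2$ is expanding.
\item Every $T\subset V'$ with $|T|\le N/2$ and $\partial'(T)=0$ has $e(T)\le BN$.
\item $Nd/5\le|E'|\le Nd$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $T$ with $|T|=\ell\le N/2$ and condition on the presence of a given spanning tree of $T$ or of $T\cup\{j\}$. Then $\partial'(T)$ is binomial with mean at least $d\ell/2$, and $e(T)$ is at most $\ell$ plus a binomial variable with mean at most $d\ell/4$. By the Chernoff bounds \eqref{eq:chernoff}, $T$ fails to be expanding with conditional probability at most $e^{-d\ell/16}+(e/4)^{d\ell}\le2e^{-d\ell/16}$.

By Cayley's formula, the expected number of trees on $\ell$ vertices in $G'$ is
\[
\binom N\ell\ell^{\ell-2}p^{\ell-1}\le N(ed)^\ell .
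\]
If $k\le Kd$, a given tree on $T\cup\{j\}$ with $i$ edges at $j$ is present with $\P_k$-probability at most $(k/N)^ip^{\ell-i}\le(Kp)^\ell$. The expected number of such trees, summed over $T$, is therefore at most
\[
\binom N\ell(\ell+1)^{\ell-1}(Kp)^\ell\le3(eKd)^\ell .
\]
Since $d\to\infty$, statements (i) and (ii) fail with probabilities at most $N\sum_{\ell\ge\ell_0}e^{-d\ell/20}$ and $\sum_{\ell\ge\ell_1}e^{-d\ell/20}$. Both are at most $2e^{-(\beta+1)d}$.

For (iii), a set of size $\ell\le BN/d$ has $\E e(T)\le B^2N/(2d)$. So the probability that some such set has $e(T)>BN$ is at most $2^N(eB/(2d))^{BN}$. The probability that some set of size $BN/d<\ell\le N/2$ has $\partial'(T)=0$ is at most
\[
\sum_{\ell>BN/d}\binom N\ell e^{-d\ell/2}\le\sum_{\ell>BN/d}\bigl(ed\,e^{-d/2}\bigr)^\ell\le2e^{-BN/4}.
\]
As $N\ge d$, both bounds are $o(e^{-\beta d})$. Finally, (iv) fails with probability at most $e^{-cNd}$ by \eqref{eq:chernoff}.
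\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conc}]
If $j$ lies in a giant component $\cC$, then (iii) applies to $V\setminus\cC$ and gives
\begin{equation}\label{eq:mE}
\bigl|m-|E'|\bigr|\le BN .
\end{equation}
By \eqref{eq:repr1}, $kH_j\ge2m-2k$ in this case, and $H_j=\infty$ otherwise. This proves (a).

For (b), assume (i)--(iv). Let $T_0$ be the component of $j$ with $j$ removed. It is anchored, has at least $k\ge\ell_1$ elements and satisfies $\partial'(T_0)=0$. By (ii), $|T_0|>N/2$, so the component of $j$ is giant. By \eqref{eq:mE} and (iv), $Nd/6\le m\le2Nd$. Let $M>0$ be a median of the values of $h$ on $T_0$. Then each of the sets $T_0\cap\{h>M\}$ and $T_0\cap\{h<M\}$ has at most $N/2$ elements.

\emph{Values above the median.} Every $T\subset T_0$ with $|T|\le N/2$ satisfies
\begin{equation}\label{eq:cond}
\sum_{x\in T}d_x=2e(T)+\partial(T)\le\ell_0^2\,\partial(T).
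\end{equation}
Indeed, both sides are additive over the components of $T$, so we may take $T$ connected and non-empty. If $|T|\ge\ell_0$, then $2e(T)\le16\,\partial(T)$ by (i). If $|T|<\ell_0$, then $2e(T)\le\ell_0^2-1$ and $\partial(T)\ge1$.

Let $f:=(h-M)_+$ on $\cC$. It is a non-decreasing $1$-Lipschitz function of $h$ and vanishes at $j$, so $\cE(f)\le\cE(f,h)=2m\,\pi(f)$. Lemma \ref{lem:cheeger} and \eqref{eq:cond} now give $\pi(f)^2\le\pi(f^2)\le2\ell_0^4\,\pi(f)$. Consequently
\begin{equation}\label{eq:above}
H_j=\pi(h)\le M+2\ell_0^4\le M+CN/d .
\end{equation}

\emph{Values below the median.} Every $x\in T_0$ has a neighbour $y$ with $h(y)\le h(x)-1$. Hence all sets $T_0\cap\{h<t\}$ are anchored. Let $\tau$ be the $\ell_1$-th smallest value of $h$ on $T_0$, counted with multiplicity, and now let $f:=(M-\max(h,\tau))_+$ on $T_0$.

A non-empty set $T=\{f>t\}$ with $t\ge0$ equals $T_0\cap\{h<M-t\}$ and has between $\ell_1$ and $N/2$ elements. By (ii) it is expanding, so
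\[
\sum_{x\in T}(d'_x+d)=2e(T)+\partial'(T)+d|T|\le21\,\partial'(T).
\]
Lemma \ref{lem:cheeger}, applied to the graph induced on $T_0$, gives $d\sum_xf(x)^2\le C\cE'(f)\le C\cD$.

Let $S^*:=\{x\in S:h(x)\ge\tau\}$. Then $|S\setminus S^*|<\ell_1$, and $M-h\le f$ on $S^*$. Since $h-\bar h$ sums to zero over $S$,
\[
|S^*|(M-\bar h)\le\sum_{x\in S^*}f(x)+\sum_{x\in S\setminus S^*}(\bar h-h(x))\le\sqrt{Ck\cD/d}+\sqrt{\ell_1\cD}.
\]
As $|S^*|\ge k/2$, we conclude that
\begin{equation}\label{eq:below}
M-\bar h\le C\sqrt{\cD}/d .
\end{equation}

\emph{Conclusion.} Put $y:=\cD/(2m)$. By \eqref{eq:repr1}, \eqref{eq:above} and \eqref{eq:below},
\[
y\le H_j-\bar h+1\le C\sqrt{yN/d}+CN/d .
\]
Thus $y\le CN/d$, and \eqref{eq:repr1} yields $|kH_j-2m|\le CN$. Both estimates in (b) follow from this, \eqref{eq:mE} and $m\ge Nd/6$.
\end{proof}

\section{Fluctuations given the degree of the target}\label{sec:cond}

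We now determine the shape of a single peak. Put $Y:=d_j(H_j+1)/N$ when $d_j\ge1$.

\begin{prop}\label{prop:cond}
Fix $K\ge2$ and let $k=k_n\le N$ be integers with $d/K\le k\le Kd$. Under $\P_k$, the variable $(Y-\mu)/s_k$ converges in distribution to $\mathcal N(0,1)$.
\end{prop}

Throughout this section $k$ is such a sequence, $r:=k/N$, and we work under $\P_k$. Note that $s_k$ and $s$ have the same order, and that by \eqref{eq:ass}
\begin{equation}\label{eq:scales}
1/d\le s\le1,\qquad N^{-1/2}=o(s).
\end{equation}
For $x\in V'$ let
\[
w_x:=\frac1{1+g(x,x)}\in(0,1],\qquad\Delta_x:=d'_x-(N-1)p,\qquad X:=\frac{2|E'|}N-(N-1)p .
\]
Then $\E|\Delta_x|^i=O(d^{i/2})$ for $1\le i\le4$, and $\E X^2\le2pq\le s^2$.

By \eqref{eq:basic}, $2m'g(x,x)$ is the average target hitting time of $x\in\cC'$ in $G'$. We apply Proposition \ref{prop:conc}(b) to $G'$ and $x$, with $4$ in place of $K$, and use \eqref{eq:chernoff} for $d'_x$. For a suitable constant $C_0$, the event
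\[
\Omega_x:=\bigl\{x\in\cC',\ d/3\le d'_x\le2d,\ |d'_x\,g(x,x)-1|\le C_0/d\bigr\}
\]
therefore has probability at least $1-e^{-cd}$. This has three consequences.

First, $\P_k(S\not\subset\cC')\le ke^{-cd}\to0$, so we may use \eqref{eq:repr2}. Second, $|E'|-m'\le\sum_xd'_x\one_{\Omega_x^c}$, which has expectation $o(N/d)$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:mprime}
2m'/N=d-p+X+\oP(s).
\end{equation}
Third, on $\Omega_x$ we have $1-w_x=1/d+O((1+|\Delta_x|)/d^2)$. Therefore
\begin{equation}\label{eq:wrough}
\E\Bigl|1-w_x-\frac1d\Bigr|+\E\Bigl|w_x(1-w_x)-\frac1d\Bigr|=O(d^{-3/2}),\qquad
\E\Bigl(w_x-\frac{d'_x}d\Bigr)^2=O\Bigl(\frac1d\Bigr).
\end{equation}

For the off-diagonal entries of $g$ a crude norm bound is enough.

\begin{lem}\label{lem:norm}
We have $d\|g\|/\sqrt N=\oP(s)$.
\end{lem}

\begin{proof}
With probability tending to one, $\cC'\neq\emptyset$ and Lemma \ref{lem:exp}(i) holds with $\beta=1$. Every $T\subset\cC'$ with $|T|\le N/2$ is a proper subset of $\cC'$, so the proof of \eqref{eq:cond} gives $\sum_{x\in T}d'_x\le\ell_0^2\,\partial'(T)$. Let $f$ be a function on $\cC'$ and $M$ a median of its values. Applying Lemma \ref{lem:cheeger} to $(f-M)_+$ and $(f-M)_-$, we get
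\[
\sum_xd'_x(f(x)-\pi'(f))^2\le\sum_xd'_x(f(x)-M)^2\le2\ell_0^4\,\cE'(f).
\]
By \eqref{eq:thomson}, $\langle v,gv\rangle=\sup_f\langle v,f-\pi'(f)\rangle^2/\cE'(f)$ for $v\in\R^{\cC'}$. It follows that $\|g\|\le2\ell_0^4/\min_{x\in\cC'}d'_x$.

If $d\ge20\log N$, then $\ell_0$ is bounded, and by \eqref{eq:chernoff} all degrees are at least $d/3$ with probability tending to one. Thus $d\|g\|=\OP(1)$, and \eqref{eq:scales} applies. If $d<20\log N$, then $d\|g\|/\sqrt N=\OP(N^{-1/2}\log^5N)=\oP(1/d)$.
\end{proof}

\begin{lem}\label{lem:cavity}
We have
\begin{equation}\label{eq:cavity}
\Gamma=\sum_{x\in S}w_x+\frac{kr}{d}+\oP(s)
\end{equation}
and
\begin{equation}\label{eq:first}
\frac k\Gamma=1+\frac{1-r}d+\oP\Bigl(\frac1d\Bigr),\qquad H_j=\frac{2m'}\Gamma+\OP\Bigl(\frac1d\Bigr).
\end{equation}
\end{lem}

\begin{proof}
Let $\rho:=\frac{k(k-1)}{N(N-1)}\le r^2$. We apply Lemma \ref{lem:sub} conditionally on $G'$. By Lemma \ref{lem:norm} and the identity $w_x^2g(x,x)=w_x(1-w_x)$,
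\[
\Gamma=\sum_{x\in S}w_x-\rho\langle w,gw\rangle+\rho\sum_{x\in V'}w_x(1-w_x)+\oP(s).
\]
The matrix $g$ annihilates the degree vector of $G'$. So by \eqref{eq:wrough} and Lemma \ref{lem:norm},
\[
0\le\rho\langle w,gw\rangle\le r^2\|g\|\sum_x(w_x-d'_x/d)^2=\OP(d\|g\|/N)=\oP(s).
\]
Again by \eqref{eq:wrough},
\[
\rho\sum_xw_x(1-w_x)=\frac{\rho N}d+\OP\Bigl(\frac{\sqrt d}N\Bigr)=\frac{kr}d+\OP(N^{-1/2}).
\]
This proves \eqref{eq:cavity}. Since $S$ is independent of $G'$, \eqref{eq:wrough} also gives $\sum_{x\in S}w_x=k-k/d+\oP(1)$. The first statement in \eqref{eq:first} follows. The second follows from the first and \eqref{eq:repr2}, because $k/m=\OP(1/N)$ by \eqref{eq:mprime}.
\end{proof}

Applying Lemma \ref{lem:cavity} to the smaller graph $G'$ sharpens \eqref{eq:wrough}.

\begin{lem}\label{lem:wfine}
For $x\in V'$,
\[
\E\Bigl|1-w_x-\frac1d+\frac{\Delta_x}{d^2}-\frac{\Delta_x^2}{d^3}\Bigr|=o\Bigl(\frac sd\Bigr).
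\]
\end{lem}

\begin{proof}
Let $\eps_x:=d'_x\,g(x,x)-1-1/d$, so that $|\eps_x|\le C/d$ on $\Omega_x$. We claim that
\begin{equation}\label{eq:epsx}
\E\bigl[|\eps_x|\one_{\Omega_x}\bigr]=o(s).
\end{equation}
Passing to subsequences, we may assume that $p$ converges. If the limit is positive, then $1/d=O(1/N)=o(s)$ and we are done.

If $p\to0$, then $r\to0$ and $m'/m=1+\oP(1/d)$. So \eqref{eq:first} gives $kH_j/(2m)=1+1/d+\oP(1/d)$. This holds for every sequence $k\in[d/2,2d]$, hence uniformly in such $k$. Averaging over $d_j$, we see that $d\,(d_jH_j/(2m)-1)\to1$ in probability under $\P$. The same statement for $G'$ and $x$ says that $d\,\eps_x\to0$ in probability. Bounded convergence and $1/d\le s$ now give \eqref{eq:epsx}.

On $\Omega_x$ we have
\begin{align*}
1-w_x&=g(x,x)-g(x,x)^2+O(d^{-3})=\frac1{d'_x}+O\Bigl(\frac{|\eps_x|}d+\frac{1+|\Delta_x|}{d^3}\Bigr),\\
\frac1{d'_x}&=\frac1{d+\Delta_x-p}=\frac1d-\frac{\Delta_x}{d^2}+\frac{\Delta_x^2}{d^3}+O\Bigl(\frac{|\Delta_x|^3}{d^4}+\frac1{Nd}\Bigr).
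\end{align*}
The error terms have expectation $o(s/d)+O(d^{-5/2}+(Nd)^{-1})$, which is $o(s/d)$ by \eqref{eq:scales}. The complement of $\Omega_x$ contributes $O(e^{-cd})$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cond}]
Put $\Delta_S:=\sum_{x\in S}\Delta_x$. It is centered with variance at most $2kd$, so $\Delta_S=\OP(d)$. Next, $\E\Delta_x^2=d+O(dp)$ and $\Var(\Delta_x^2)=O(d^2)$. For $x\ne y$, conditioning on $a_{xy}$ shows that the covariance of $\Delta_x^2$ and $\Delta_y^2$ equals $\Var((a_{xy}-p)^2)\le p$. Hence
\[
\frac1{d^3}\sum_{x\in S}\Delta_x^2=\frac k{d^2}+O\Bigl(\frac1N\Bigr)+\OP(d^{-3/2})=\frac k{d^2}+\oP(s).
\]
Inserting this and Lemma \ref{lem:wfine} into \eqref{eq:cavity}, we obtain
\[
\gamma:=1-\frac\Gamma k=\frac{1-r}d+\frac1{d^2}-\frac{\Delta_S}{kd^2}+\oP\Bigl(\frac sd\Bigr).
\]
By \eqref{eq:scales} and $r/d=O(1/N)$, we have $\gamma^2=d^{-2}+\oP(s/d)$ and $\gamma^3=\oP(s/d)$. Thus
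\[
\frac k\Gamma=\frac1{1-\gamma}=1+\frac{1-r}d+\frac2{d^2}-\frac{\Delta_S}{kd^2}+\oP\Bigl(\frac sd\Bigr).
\]
By \eqref{eq:first}, $Y=\frac{2m'}N\cdot\frac k\Gamma+r+\OP(1/N)$. We multiply out, using \eqref{eq:mprime} and $(X-p)/d=\oP(s)$, and find
\begin{equation}\label{eq:linear}
Y=\mu+X-\frac{\Delta_S}{kd}+\oP(s).
\end{equation}

Given $S$, the leading random term is a sum of independent variables:
\[
X-\frac{\Delta_S}{kd}=\sum_{\{x,y\}\subset V'}c_{xy}(a_{xy}-p),\qquad c_{xy}:=\frac2N-\frac{\one_S(x)+\one_S(y)}{kd}.
\]
Its law does not depend on $S$. Its variance is
\[
pq\Bigl(\frac{2(N-1)}N-\frac{4(N-1)}{Nd}+\frac{N+k-2}{kd^2}\Bigr)=2pq(1+o(1))+\frac q{kd}=s_k^2(1+o(1)),
\]
since $p/(kd)=1/(kN)=o(s^2)$. Moreover $\max|c_{xy}|\le2/N+2/(kd)=o(s)$, so Lindeberg's condition holds. The claim follows from \eqref{eq:linear}.
\end{proof}

\section{Proof of Theorem \ref{thm:mixture}}\label{sec:mixture}

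Let $t\in\cT_K$, $u:=u(t)$, $k_0:=\lfloor u\rfloor$ and $\Theta:=2K^2$. All estimates below are uniform in $t$. The ratio
\begin{equation}\label{eq:ratio}
\frac{b_{k+1}}{b_k}=\frac{(N-k)p}{(k+1)q}
\end{equation}
decreases in $k$ and lies in $[1/\Theta,\Theta]$ for $k\in\{k_0-1,k_0\}$. Therefore
\begin{equation}\label{eq:bk}
b_k\le\Theta^{|k-k_0|}\,b_{k_0}\qquad(0\le k\le N).
\end{equation}
Summing over $k\le2d$ gives $\frac12\le(2d+1)\Theta^{Kd}b_{k_0}$. With $\beta:=K\log\Theta+1$ we thus have $e^{-\beta d}=o(b_{k_0})$. By \eqref{eq:chernoff} we can fix $K'\ge2K$ with $\P(d_j>K'd)\le e^{-\beta d}$.

If $d_j=0$, then $H_j=\infty$. If $d_j=k\ge1$, then $H_j\le t$ is equivalent to $Y-\mu\le y_k$, where
\[
y_k:=\frac{k(t+1)}N-\mu=\frac\mu u(k-u),\qquad|y_k|\ge\frac{|k-u|}K .
\]
Hence
\[
\P(H_j\le t)-F_n(t)=\sum_{k=1}^Nb_k\eta_k,\qquad\eta_k:=\P_k(Y-\mu\le y_k)-\Phi(y_k/s_k).
\]
The terms with $k>K'd$ contribute at most $e^{-\beta d}$.

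Fix an integer $\ell\ge1$. Proposition \ref{prop:cond} holds for every admissible sequence $k$, and convergence to a continuous distribution function is uniform. So $\max_{|k-u|\le\ell}|\eta_k|\to0$, and by \eqref{eq:bk} the terms with $|k-u|\le\ell$ contribute $o(b_{k_0})$.

For the other terms we use Proposition \ref{prop:conc} with $K'$ and $\beta$. Outside an event of $\P_k$-probability at most $e^{-\beta d}$, part (a) gives $Y-\mu\ge X-C$ for $k<u$, and part (b) gives $Y-\mu\le X+C$ for $u<k\le K'd$. By Hoeffding's inequality, $\P(|X|\ge y)\le2e^{-y^2}$ for $y\ge0$. Since also $s_k\le1$ for all $k\ge1$, we obtain
\[
|\eta_k|\le e^{-\beta d}+Ce^{-c(k-u)^2}\qquad(1\le k\le K'd).
\]
Altogether,
\[
|\P(H_j\le t)-F_n(t)|\le b_{k_0}\Bigl(o(1)+C\sum_{i\ge\ell}\Theta^ie^{-ci^2}\Bigr).
\]
Letting $n\to\infty$ and then $\ell\to\infty$ proves the first assertion.

Since $y_{k_0}\le0<y_{k_0+1}$, we have
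\begin{equation}\label{eq:lower}
1-F_n(t)\ge\frac{b_{k_0}}2,\qquad F_n(t)\ge\frac{b_{k_0+1}}2\ge\frac{b_{k_0}}{2\Theta}.
\end{equation}
This gives the second assertion.\qed

\medskip
We record one more consequence. By \eqref{eq:bk},
\[
|F_n(t)-\P(d_j>k_0)|\le\sum_kb_k\Phi(-|k-u|/K)=O(b_{k_0}).
\]
Hence, uniformly in $t\in\cT_K$,
\begin{equation}\label{eq:coarse}
\P(H_j\le t)=\P(d_j>k_0)+O(b_{k_0}).
\end{equation}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:tails}}\label{sec:final}

For $x\in\R$ put $t:=n+x\sqrt{nq/p}=n(1+qx/\sigma)$, so that $W_n\le x$ means $H_j\le t$. As before, $u=u(t)$ and $k_0=\lfloor u\rfloor$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The expansion.} Assume \eqref{eq:ass}. It suffices to prove \eqref{eq:edgeworth} for $|x|\le\log\sigma$. The remaining $x$ are then covered by monotonicity, because $\Phi(-|x|)$ and the correction term are $o(1/\sigma)$ uniformly in $|x|\ge\log\sigma$.

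Expanding $N/(t+1)=(1-\frac1n)/(1+\frac{qx}\sigma+\frac1n)$ and using $dq=\sigma^2-pq$, we find
\begin{equation}\label{eq:uexp}
u=d-\sigma x+qx^2+q-2p+O\bigl((1+|x|^3)/\sigma\bigr).
\end{equation}
In particular $u-d=o(\sigma^2)$, so $t\in\cT_2$. Since $\max_kb_k=O(1/\sigma)$, Theorem \ref{thm:mixture} gives $\P(W_n\le x)=F_n(t)+o(1/\sigma)$.

We compare $F_n(t)$ term by term with
\[
\sum_{k=0}^Nb_k\,\Phi\Bigl(\frac{k-u}s\Bigr)=\P(d_j>u+sZ),
\]
where $Z$ is independent of $d_j$. If $|k-u|$ stays bounded, then $\mu s/(us_k)\to1$, so the two coefficients of $b_k$ differ by $o(1)$. For every $k$ they differ by at most $\Phi(-|k-u|/2)$. It follows that
\[
\P(W_n\le x)=\P(d_j>u+sZ)+o(1/\sigma).
\]

Now apply \eqref{eq:uspensky} with $v=u+sZ$. By \eqref{eq:uexp}, $(v-d)/\sigma=-x+\xi/\sigma$ with $\xi=qx^2+q-2p+sZ+o(1)$. Taylor's formula and $\E\xi^2=O(\log^4\sigma)$ give
\[
\P(d_j>u+sZ)=\Phi(x)-\frac{\varphi(x)}\sigma\Bigl[qx^2+q-2p+\frac{q-p}6(1-x^2)+\Psi_s(u)\Bigr]+o\Bigl(\frac1\sigma\Bigr).
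\]
The polynomial in the bracket is $Q_p(x)$. This proves \eqref{eq:edgeworth}, and with it the CLT.

\emph{The rate.} For $\tau>0$ the function $\Psi_\tau$ is continuous, odd and $1$-periodic. The map $\tau\mapsto\|\Psi_\tau\|_\infty$ is continuous on $[0,1]$. For $\tau>0$ this holds because the law of $\tau Z$ is continuous in total variation. At $\tau=0$ it holds because $|\Psi_\tau|\le\frac12$ and $\Psi_\tau\to\psi$ pointwise on $(0,1)$. Since $|s-\sqrt{2pq}|\le1/d$, the upper bound in \eqref{eq:rate} follows from \eqref{eq:edgeworth}.

Let $x_0$ attain the maximum that defines $\kappa(p)$; it is bounded uniformly in $p$. By \eqref{eq:uexp}, $u$ runs through a full period as $x$ runs through $[x_0,x_0+2/\sigma]$. So $\Psi_s(u)$ takes both values $\pm\|\Psi_s\|_\infty$ there, while $\varphi$ and $Q_p$ change by $o(1)$. This gives the lower bound.

\emph{Necessity of \eqref{eq:ass}.} Suppose that \eqref{eq:ass} fails. Then along a subsequence either $np$ is bounded or $nq\to\lambda<\infty$. In the first case $W_n\ge-\sqrt{np/q}$ is bounded below, which excludes a normal limit.

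In the second case $G$ is connected with probability tending to one, and $2m/N=n-\lambda+\oP(1)$ by Chebyshev's inequality. By \eqref{eq:repr1}, $H_j\ge2m/N-2$. If $\lambda>0$, it follows that $W_n\ge-(\lambda+3)/\sqrt\lambda$ with probability tending to one. If $\lambda=0$, then $d_j=N$ with probability tending to one. Each step from another vertex then leads to $j$ with probability at least $1/N$, so $H_j\le N$ and $W_n<0$. In neither case is the limit $\mathcal N(0,1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tails}]
We use the functions $J$ and $\zeta$ from \eqref{eq:Jzeta}.

(a) Let $v:=d/(1+qx/\sigma)$. Then $u=v+O(1)$ and $v-d=o(\sigma^2)$, so $t\in\cT_2$. By \eqref{eq:ratio}, $b_{k_0+i}/b_{k_0}\to1$ for every fixed integer $i$. Hence $b_{k_0}$ is negligible compared with both $\P(d_j\le k_0)$ and $\P(d_j>k_0)$. By \eqref{eq:coarse}, these two probabilities are asymptotically equivalent to $\P(W_n>x)$ and $\P(W_n\le x)$, respectively.

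We have $J(d)=J'(d)=0$, and $J''=(1+o(1))/\sigma^2$ within distance $o(\sigma^2)$ of $d$. So $\zeta$ has Lipschitz constant $O(1/\sigma)$ there. Since $z=-\zeta(v)\sqrt{n/N}=o(\sigma)$, both $\zeta(k_0)$ and $\zeta(k_0+1)$ equal $-z+O(1/\sigma)$. As $|(\log\Phi)'(y)|\le C(1+|y|)$, such a shift changes $\Phi(\pm z)$ by a factor $1+o(1)$. The first claim now follows from \eqref{eq:ZS}.

For $x=O(\sigma^{1/3})$ put $y:=x/(1+qx/\sigma)$. Taylor expansion of $I_p$ at $p$ gives
\[
\frac{z^2}2=\frac{y^2}2+\frac{(q-p)y^3}{6\sigma}+O\Bigl(\frac{y^4}{\sigma^2}\Bigr)=\frac{x^2}2-\frac{(5-4p)x^3}{6\sigma}+O\Bigl(\frac{x^4}{\sigma^2}\Bigr).
\]
In particular $z=x+o(1)$, so the values of Mills' ratio $(1-\Phi)/\varphi$ at $|z|$ and $|x|$ are asymptotically equivalent. Applying this to $x$ and $-x$ proves the second claim. The range is sharp because $5-4p\ge1$.

(b) For $t=an$ we have $u=d/a+O(1)$. Since $p_0<\min(a,1)$, it follows that $t\in\cT_K$ for some $K$. The ratio \eqref{eq:ratio} at $k_0$ tends to $(a-p_0)/(1-p_0)$. Comparison with a geometric series gives $\P(d_j\le k_0)=O(b_{k_0})$ if $a>1$, and $\P(d_j>k_0)=O(b_{k_0})$ if $a<1$. By \eqref{eq:coarse}, \eqref{eq:lower} and Theorem \ref{thm:mixture}, the probability in question has exact order $b_{k_0}$. By Stirling's formula, $b_{k_0}$ has exact order $\sigma^{-1}e^{-J(k_0)}$. Finally $J(k_0)=nI_p(p/a)+O(1)$, because $I_p(p/a)$ is bounded and $J'$ is bounded between $k_0$ and $d/a$.
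\end{proof}

\appendix
\section{Auxiliary Results}\label{sec:appendix}

The first lemma is the usual argument for Cheeger's inequality. We include it because we need the version in which only the level sets of one function are assumed to expand.

\begin{lem}\label{lem:cheeger}
Let $f\ge0$ be a function on a finite graph with degrees $d_x$, let $\lambda_x\ge d_x$, and let $\alpha>0$. Suppose that $\sum_{x\in T}\lambda_x\le\alpha\,\partial(T)$ for every set $T=\{f>t\}$, $t\ge0$, where $\partial(T)$ is the number of edges leaving $T$. Then $\sum_x\lambda_xf(x)^2\le2\alpha^2\cE(f)$.
\end{lem}

\begin{proof}
Integrate the hypothesis against $2t\,\mathrm dt$ and apply the Cauchy--Schwarz inequality:
\[
\sum_x\lambda_xf(x)^2\le\alpha\sum_{\{x,y\}}a_{xy}\bigl|f(x)^2-f(y)^2\bigr|\le\alpha\,\cE(f)^{1/2}\Bigl(2\sum_x\lambda_xf(x)^2\Bigr)^{1/2}.\qedhere
\]
\end{proof}

The second lemma concerns random principal submatrices.

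\begin{lem}\label{lem:sub}
Let $g$ be a symmetric positive semidefinite $N\times N$ matrix, $4\le k\le N$, and let $S$ be a uniform $k$-subset of the index set. Put $w_x:=1/(1+g(x,x))$ and $\eps:=k\|g\|/\sqrt N$. Then $\Gamma:=\langle\one,(\mathrm{Id}+g_S)^{-1}\one\rangle$ satisfies
\[
\E\Bigl|\Gamma-\sum_{x\in S}w_x+\frac{k(k-1)}{N(N-1)}\sum_{x\ne y}w_x\,g(x,y)\,w_y\Bigr|\le3\eps+\eps^2 .
\]
\end{lem}

\begin{proof}
Let $g^\circ$ be $g$ with its diagonal set to zero. It is a difference of two positive semidefinite matrices of norm at most $\|g\|$, so $\|g^\circ\|\le\|g\|$. Substituting $\one=(\mathrm{Id}+g_S)w_S-g^\circ_Sw_S$ into the definition of $\Gamma$ gives
\[
\Gamma=\sum_{x\in S}w_x-U+\bigl\langle g^\circ_Sw_S,(\mathrm{Id}+g_S)^{-1}g^\circ_Sw_S\bigr\rangle,\qquad U:=\langle w_S,g^\circ_Sw_S\rangle .
\]
The last term lies between $0$ and $|g^\circ_Sw_S|^2$.

Let $\rho_i$ be the probability that $i$ given indices lie in $S$. Then $\rho_4\le\rho_3\le\rho_2\le(k/N)^2$ and $\rho_4\le\rho_2^2$. Since $0<w_x\le1$,
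\[
\E|g^\circ_Sw_S|^2=(\rho_2-\rho_3)\sum_{x,y}g^\circ(x,y)^2w_y^2+\rho_3|g^\circ w|^2\le\rho_2N\|g\|^2\le\eps^2 .
\]
Next let $A(x,y):=w_x\,g^\circ(x,y)\,w_y$, and put
\[
\alpha_0:=\langle\one,A\one\rangle,\qquad\alpha_1:=|A\one|^2,\qquad\alpha_2:=\sum_{x,y}A(x,y)^2 .
\]
Then $\alpha_1,\alpha_2\le N\|g\|^2$ and $\E U=\rho_2\alpha_0$. Sorting the terms of $U^2$ by the number of distinct indices gives
\[
\E U^2=2\rho_2\alpha_2+4\rho_3(\alpha_1-\alpha_2)+\rho_4(\alpha_0^2-4\alpha_1+2\alpha_2).
\]
Hence $\Var U\le4\rho_2(\alpha_1+\alpha_2)\le8\eps^2$, which completes the proof.
\end{proof}

Finally we state the classical results on the binomial law used above. A binomial variable $\Xi$ with mean $\lambda$ satisfies the Chernoff bounds
\begin{equation}\label{eq:chernoff}
\P(\Xi\le\tfrac\lambda2)\le e^{-\lambda/8},\quad\P(\Xi\ge2\lambda)\le e^{-\lambda/3},\quad\P(\Xi\ge y)\le(e\lambda/y)^y\quad(y>0).
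\end{equation}

Uspensky's theorem \cite[Chapter VII]{Usp} gives, for $Npq\ge25$, integers $k$ and $y=(k+\frac12-d)/\sqrt{Npq}$,
\[
\P(d_j\le k)=\Phi(y)+\frac{q-p}{6\sqrt{Npq}}(1-y^2)\varphi(y)+O\Bigl(\frac1{Npq}\Bigr),
\]
with an absolute implied constant. Take $k=\lfloor v\rfloor$, so that $k+\frac12=v+\psi(v)$, and expand. This yields, uniformly in $v\in\R$ and now with $y=(v-d)/\sigma$,
\begin{equation}\label{eq:uspensky}
\P(d_j\le v)=\Phi(y)+\frac{\varphi(y)}\sigma\Bigl[\frac{q-p}6(1-y^2)+\psi(v)\Bigr]+O(\sigma^{-2}).
\end{equation}

For $0<v<N$ let
\begin{equation}\label{eq:Jzeta}
J(v):=NI_p(v/N),\qquad\zeta(v):=\sgn(v-d)\sqrt{2J(v)} .
\end{equation}
Zubkov and Serov \cite{ZS} proved that for all $p\in(0,1)$ and all integers $1\le k\le N-2$,
\begin{equation}\label{eq:ZS}
\Phi(\zeta(k))\le\P(d_j\le k)\le\Phi(\zeta(k+1)).
\end{equation}

\begin{thebibliography}{99}

\bibitem{ACE}
P.~Akara-pipattana, T.~Chotibut and O.~Evnin, \emph{Resistance distance distribution in large sparse random graphs}, arXiv:2107.12561.

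\bibitem{AF}
D.~Aldous and J.~A. Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}, unfinished monograph, 2002.

\bibitem{BK}
I.~Benjamini and G.~Kozma, \emph{A resistance bound via an isoperimetric inequality}, Combinatorica 25 (2005), 645--650.

\bibitem{FR}
N.~Fountoulakis and B.~A. Reed, \emph{The evolution of the mixing rate of a simple random walk on the giant component of a random graph}, Random Structures Algorithms 33 (2008), 68--86.

\bibitem{GJS}
B.~Granet, F.~Joos and J.~Schrodt, \emph{Hitting times in the binomial random graph}, arXiv:2405.10756.

\bibitem{LT25}
M.~L\"owe and S.~Terveer, \emph{A central limit theorem for the average target hitting time for a random walk on a random graph}, Electron. Commun. Probab. 30 (2025), Paper No.~27; arXiv:2104.01053.

\bibitem{LT14}
M.~L\"owe and F.~Torres, \emph{On hitting times for a simple random walk on dense Erd\H{o}s--R\'enyi random graphs}, Statist. Probab. Lett. 89 (2014), 81--88.

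\bibitem{LRH}
U.~von Luxburg, A.~Radl and M.~Hein, \emph{Hitting and commute times in large random neighborhood graphs}, J. Mach. Learn. Res. 15 (2014), 1751--1798.

\bibitem{LP}
R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}, Cambridge University Press, 2016.

\bibitem{MS}
O.~C. Martin and P.~\v{S}ulc, \emph{Return probabilities and hitting times of random walks on sparse Erd\H{o}s--R\'enyi graphs}, arXiv:0902.2173.

\bibitem{Ott}
A.~Ottolini, \emph{Hitting times in the stochastic block model}, arXiv:2402.09624.

\bibitem{OS}
A.~Ottolini and S.~Steinerberger, \emph{Concentration of hitting times in Erd\H{o}s--R\'enyi graphs}, arXiv:2304.04289.

\bibitem{SRB}
V.~Sood, S.~Redner and D.~ben-Avraham, \emph{First-passage properties of the Erd\H{o}s--R\'enyi random graph}, J. Phys. A 38 (2005), 109--123.

\bibitem{Syl}
J.~Sylvester, \emph{Random walk hitting times and effective resistance in sparsely connected Erd\H{o}s--R\'enyi random graphs}, J. Graph Theory 96 (2021), 44--84.

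\bibitem{Usp}
J.~V. Uspensky, \emph{Introduction to Mathematical Probability}, McGraw-Hill, 1937.

\bibitem{ZS}
A.~M. Zubkov and A.~A. Serov, \emph{A complete proof of universal inequalities for the distribution function of the binomial law}, Theory Probab. Appl. 57 (2013), 539--544; arXiv:1207.3838.

\end{thebibliography}

\end{document}
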